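# MULTIPLICATIVE CENSORING: THE RISK OF A CROSS-VALIDATED SERIES EXPANSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $(0,1)$ observed under multiplicative censoring can be estimated by a truncated expansion in Bessel functions, with the order chosen to minimize an unbiased estimate of the mean integrated square error (MISE) in $L^2(dx/x)$. We determine the MISE of this procedure. If all orders compete, it is infinite for every density in this space and every sample size $n\ge2$. Suppose instead that the search stops at an order $L\to\infty$ which grows at most polynomially in $n$, and that the density has a finite inverse moment and a non-terminating expansion. Then the MISE is asymptotic to the oracle risk plus $c_1L/n^2+c_2L^2/n^{9/2}$, and we identify both constants. In this setting the procedure is efficient for all densities exactly when $L=O(n)$, and its MISE tends to zero exactly when $L=o(n^2)$.

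**Key words.** Multiplicative censoring; singular value decomposition; least squares cross-validation; oracle risk; near ties; tail index

**AMS subject classifications.** Primary, 62G07; Secondary, 62G20, 65R20, 33C10

## 1. Introduction

Let $X$ have an unknown density $f$ on $(0,1)$, and let $U$ be uniform on $(0,1)$ and independent of $X$. In the multiplicative censoring model of Vardi [17] one estimates $f$ from independent copies $Y_1,\dots,Y_n$ of $Y=XU$. Their density is

$$g(y)=Kf(y)=\int_y^1\frac{f(x)}x\,dx .$$

Andersen and Hansen [2] derived a singular value decomposition (SVD) of $K$ in Bessel functions, and a second one in sine functions. They bounded the MISE of the expansions truncated at a deterministic order. Following [11], they then proposed to select the order by minimizing an unbiased estimate of the MISE. In their simulations this criterion did not always have a clear minimum, and they resorted to local minima. This leaves a basic question. *What is the MISE of the estimator that minimizes the estimated MISE, and does it matter how far the search is carried?*

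For the Bessel expansion it matters. With an unrestricted search the MISE is infinite for every density $f\in L^2(dx/x)$ and every $n\geq2$. Suppose also that $\mathbf EX^{-1}<\infty$ and that the expansion of $f$ does not terminate. If the orders $0,\dots,L$ compete, where $L\to\infty$ at most polynomially in $n$, we prove that

$$\mathrm{MISE}\sim\rho_n+\kappa\,\theta^3\frac{L}{n^2}+\frac{128\pi}{15}\,\theta^2\frac{L^2}{n^{9/2}},\qquad \theta=\frac{\mathbf EX^{-1}}{2\,\mathbf EX^{-1/2}}. \tag{1.1}$$

Here $\rho_n$ is the smallest MISE among the competing orders, and $\kappa$ is the universal constant (4.12). The last two terms are caused by rare samples in which three, respectively two, observations nearly coincide close to the origin. The sine expansion, judged in its own norm, has no such terms.

Least squares cross-validation goes back to Rudemo [14]. For kernel estimators of a bounded density, Stone [16] proved that it is asymptotically optimal almost surely with no restriction on the bandwidth. Series estimators are treated in [12] and inverse problems in [11]. Oracle inequalities with leading constant close to one are known for direct density estimation under sup-norm conditions on the models [3, 9], and for the Gaussian sequence model [8]. In the latter model the instability of unbiased risk estimation is analysed in [7]. For multiplicative censoring, penalized Laguerre and Mellin estimators satisfy oracle inequalities up to constant factors over restricted ranges [4, 6].

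These oracle inequalities do not say whether their restrictions are needed. We know of no earlier formula for the cost of the search range, or proof that the expected loss can be infinite for continuous data. The closest idea is the observation that cross-validation breaks down for rounded data with many exact ties [10], [15, Section 3.4.3]. In our problem a single near tie is enough, because the singular functions are not uniformly bounded.

Section 2 sets up the estimator and the criterion, and Section 3 collects estimates for the kernel of the SVD. Formula (1.1) is proved in Section 4. Section 5 gives its consequences and treats the sine expansion. In Section 6 we fix $n$ and find the tail index of the loss. Section 7 lists some open problems.

## 2. General theory

Let $\mathcal F=L^2((0,1),dx/x)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and assume $f\in\mathcal F$. Let $z_1<z_2<\cdots$ be the positive zeros of $J_0$, and put $c_j=1/|J_1(z_j)|$. By [2, Section 3.1], the operator $K:\mathcal F\to L^2(0,1)$ has the singular system

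$$\mu_j=2/z_j,\qquad f_j(x)=c_j\sqrt x\,J_1(z_j\sqrt x),\qquad g_j(y)=c_jJ_0(z_j\sqrt y).$$

As $K$ is injective, $(f_j)$ is an orthonormal basis of $\mathcal F$.

We work with the radii $R_i=\sqrt{Y_i}$, which have density $q(r)=2rg(r^2)$. Put

$$e_j(r)=\mu_j^{-1}g_j(r^2),\qquad \varphi_N(r)=\sum_{j\le N}e_j(r)f_j,\qquad \hat f_N=\frac1n\sum_{i=1}^n\varphi_N(R_i).$$

Then $\hat f_N$ is the spectral cutoff estimator of [2], and $\hat f_0=0$. Its mean is the projection $P_Nf$ of $f$ on $f_1,\dots,f_N$. With

$$\xi_N=\hat f_N-P_Nf,\qquad B_N=\|f-P_Nf\|^2,\qquad V_N=\mathbf E\|\varphi_N(R_1)\|^2,$$

the integrated square error and its mean are

$$\mathrm{ISE}(N)=B_N+\|\xi_N\|^2,\qquad \mathbf E\,\mathrm{ISE}(N)=B_N+\frac{V_N-\|P_Nf\|^2}{n}. \tag{2.1}$$

The criterion $\widehat M_n$ of [2, Section 5] is an unbiased estimate of $\mathbf E\,\mathrm{ISE}(N)-\|f\|^2$. After collecting terms it equals $(n+1)Z(N)/(n^2(n-1))$, where

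$$Z(N)=\lambda\sum_{i=1}^n\|\varphi_N(R_i)\|^2-\Big\|\sum_{i=1}^n\varphi_N(R_i)\Big\|^2,\qquad\lambda=\frac{2n}{n+1}. \tag{2.2}$$

Let $\hat N_L$ be the smallest minimizer of $Z$ over $0\le N\le L$, and let $\hat N_\infty$ be the smallest minimizer over all $N$. Since $Z(0)=0$, an order $N\geq1$ can be selected only if $Z(N)<0$. For a set $I$ of observations, $Z_I$ denotes (2.2) with the same $\lambda$ and both sums restricted to $I$.

If $g(0)=\mathbf EX^{-1}$ is finite, then $q(r)\le2g(0)r$. Orthonormality of the $g_j$ then also gives

$$\mathbf E(a,\varphi_N(R_1))^2\le g(0)\mu_N^{-2}\le CN^2\qquad\text{when }\|a\|=1. \tag{2.3}$$

Here and below, $c$ and $C$ are positive constants that may change from line to line.

We use the following consequence of Bousquet's version of Talagrand's inequality [5], [13, Chapter 5]. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centred Euclidean vectors with $\|\zeta_1\|\le b$ and $\mathbf E(a,\zeta_1)^2\le v$ for all unit vectors $a$. For $\eta,t>0$, with probability at least $1-e^{-t}$,

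$$\Big\|\sum_i\zeta_i\Big\|\le(1+\eta)\big(n\mathbf E\|\zeta_1\|^2\big)^{1/2}+(2nvt)^{1/2}+\Big(\frac13+\frac1\eta\Big)bt. \tag{2.4}$$

## 3. The kernel of the SVD

For $r,r'\in(0,1)$ put

$$G_N(r,r')=(\varphi_N(r),\varphi_N(r')),\qquad w_N(r)=\min(N,1/r).$$

We call $w_N(r)$ the *weight* of $r$. The constants in this section are absolute, except in (3.7).

From [1, Sections 9.2 and 9.5] we have $z_j=\pi(j-\frac14)+O(1/j)$ and $c_j=(\pi z_j/2)^{1/2}(1+O(1/j))$. Hankel's expansions of $J_0$ and $J_1$ then give, with $\psi_j(r)=\pi(j-\frac14)r-\frac\pi4$,

$$e_j(r)=\frac{\pi}{2\sqrt r}\big[j\cos\psi_j(r)+O(w_j(r))\big],\qquad e_j'(r)=-\frac{\pi^2}{2\sqrt r}\big[j^2\sin\psi_j(r)+O(jw_j(r))\big]. \tag{3.1}$$

They also give $|e_j''(r)|\le Cj^3/\sqrt r$.

**3.1. Size of the kernel.** Write $J_0(x)=\operatorname{Re}\,(A(x)e^{ix})$, where $|A(x)|\le C(1+x)^{-1/2}$ and $|A'(x)|\le C(1+x)^{-3/2}$. Such an $A$ is obtained by joining $J_0(x)e^{-ix}$ near zero to $H_0^{(1)}(x)e^{-ix}$ with a smooth cutoff. It follows that $e_j(r)=\operatorname{Re}\,(a_j(r)e^{i\pi jr})$, with

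$$|a_j(r)|\le Cj\,w_j(r)^{1/2},\qquad |a_{j+1}(r)-a_j(r)|\le Cw_j(r)^{1/2}.$$

The distance from $r+r'$ to $\{0,2\}$ is at least $|r-r'|$. Hence the first $N$ partial sums of $e^{i\pi j(r\pm r')}$ are bounded by $C\min(N,1/|r-r'|)$. Summation by parts yields

$$|G_N(r,r')|\le\frac{CN^3\sqrt{w_N(r)w_N(r')}}{1+N|r-r'|}\le\frac{CN^3\min(w_N(r),w_N(r'))}{\sqrt{1+N|r-r'|}}. \tag{3.2}$$

The second step uses $w_N(r)/w_N(r')\le1+N|r-r'|$.

Next insert (3.1) in $G_N$, and write each product of cosines as a sum. The terms with frequency $r+r'$ are bounded by summation by parts. For the others we also use $\sum_{j\le u}e^{i\pi j\delta}=\int_0^ue^{i\pi t\delta}dt+O(1)$, which holds uniformly for $|\delta|\le1$. With $d=\min(r,r',1-r,1-r')$ we obtain

$$G_N(r,r')=\frac{\pi^2}{8\sqrt{rr'}}\Big[\int_0^Nu^2\cos(\pi u(r-r'))\,du+O(N^2/d)\Big]. \tag{3.3}$$

In particular, there is a constant $C_0$ such that, for all large $N$,

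$$G_N(r,r)\ge cN^3w_N(r),\qquad 0<r\le1-C_0/N. \tag{3.4}$$

For $r\ge C_0/N$ this follows from (3.3). For smaller $r$, use that $e_j(r)\ge cj^{3/2}$ whenever $z_jr\le1$.

**3.2. Near ties.** For $r\le\frac12$, the second formula in (3.1) gives $\|\varphi_N'(r)\|^2=\pi^4(N^5+O(N^4/r))/(40r)$. Let $1/N\le r\le r'\le\frac12$ and $\delta=r'-r\le1/N$. By Taylor's formula,

$$\|\varphi_N(r')-\varphi_N(r)\|^2=\frac{\pi^4N^5\delta^2}{40r}\Big[1+O\Big(\frac1{Nr}+N\delta\Big)\Big]. \tag{3.5}$$

We also need a bound that holds down to the origin. For $0<r\le r'\le\frac12$, large $N$ and small $\varepsilon$,

$$\|\varphi_N(r')-\varphi_N(r)\|^2\le\varepsilon^2N^3w_N(r)\quad\Longrightarrow\quad r'^2-r^2\le\frac{C\varepsilon}{Nw_N(r)}. \tag{3.6}$$

Indeed, the hypothesis and (3.4) give $G_N(r,r')\ge cN^3w_N(r)$. Hence $N\delta\le C$ by (3.2).

If $Nr$ exceeds a large constant, apply (3.5) at the order $\lfloor cN\rfloor$ with $c$ small. As the left side of (3.5) increases with the order, we get $N\delta\le C\varepsilon$, which gives (3.6).

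Otherwise $Nr'\le C$. For $z_jr'\le1$ we have $|e_j(r')-e_j(r)|\ge cj^{7/2}(r'^2-r^2)$. Summing the squares gives $N^8(r'^2-r^2)^2\le C\varepsilon^2N^4$, and (3.6) follows again.

Finally, let $g(0)<\infty$ and put $m=\mathbf ER_1^{-1}=2\mathbf EX^{-1/2}$, so that $\theta=g(0)/m$. By (3.2), (3.3) and dominated convergence,

$$V_N\sim\pi^2mN^3/24,\qquad N\to\infty. \tag{3.7}$$

## 4. Asymptotic properties of the estimator

In this section we assume

**(A)** $f\in\mathcal F$, $\ \mathbf EX^{-1}<\infty$, and $B_N>0$ for all $N$.

The first two requirements are also made in [2]. Let $L=L_n\to\infty$ with $L\le n^\beta$ for a fixed $\beta\geq1$, and write $\hat N=\hat N_L$. Let $\rho_n=\min_{N\le L}\mathbf E\,\mathrm{ISE}(N)$, attained at $N_*$. By (2.1) and (3.7),

$$\rho_n\to0,\qquad N_*\to\infty,\qquad n\rho_n\to\infty,\qquad N_*=O(n^{1/3}).$$

**4.1. A lower bound.** If $N\to\infty$ with $n$, then

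$$\frac1{nV_N}\sum_i\|\varphi_N(R_i)\|^2\to1,\qquad \frac{n\|\xi_N\|^2}{V_N}\to1\qquad\text{in probability}. \tag{4.1}$$

The first limit holds because the variables $\|\varphi_N(R_i)\|^2/V_N\le C/R_i$ are uniformly integrable and have mean one. It also takes care of the diagonal terms of $\|n\xi_N\|^2$, since $\|P_Nf\|$ is bounded. By (2.3), the sum of the off-diagonal terms has second moment at most $Cn^2N^5=o(n^2V_N^2)$.

We shall repeatedly use a standard fact. If nondecreasing random functions on a compact interval converge pointwise in probability to a continuous function, then they converge uniformly in probability.

Fix $T$ so large that $M=\lfloor T(n\rho_n)^{1/3}\rfloor$ satisfies $V_M/n\ge2\rho_n$ for large $n$. By this fact and (4.1),

$$\max_{N\le M}\big|\|\xi_N\|^2-V_N/n\big|=o_P(\rho_n).$$

For $N>M$ we have $\mathrm{ISE}(N)\ge\|\xi_M\|^2$. Together with (2.1), this shows that

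$$\min_{N\le L}\mathrm{ISE}(N)\ge(1-o_P(1))\rho_n. \tag{4.2}$$

**4.2. Moderate orders.** Call an observation *inner* if $R_i<n^{-3/4}$, and *outer* otherwise. The number $D$ of inner points satisfies $\mathbf P(D\ge k)\le(Cn^{-1/2})^k$. Put

$$\tilde\varphi_N(r)=\varphi_N(r)\mathbf 1(w_N(r)\le n^{3/4}),\qquad S_N=\sum_i\big(\tilde\varphi_N(R_i)-\mathbf E\tilde\varphi_N(R_i)\big).$$

The truncation has no effect when $N\le n^{3/4}$. For larger $N$ it removes exactly the inner points.

Fix $\eta\in(0,\frac1{10})$. Apply (2.4), with a smaller $\eta$, with $v\le CN^2$ and with $b^2\le CN^3n^{3/4}$. Use it both for $S_N$ and for its projection on a fixed unit vector $a$, and integrate over $t\geq t_N=c\min(N,n^{1/8})$. With constants depending on $\eta$, we get $\mathbf P(\|S_N\|^2>(1+\eta)nV_N)\le e^{-t_N}$ and

$$\mathbf E\big(\|S_N\|^2-(1+\eta)nV_N\big)_++\mathbf E\big((a,S_N)^2-\eta^2nV_N\big)_+\le CnN^3e^{-t_N}. \tag{4.3}$$

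By (3.2), $\mathbf E\|\tilde\varphi_N(R_1)\|^2=V_N(1+O(n^{-3/4}))$ and $\|\mathbf E\tilde\varphi_N(R_1)\|\le\|f\|+CN^{3/2}n^{-9/8}$. Let $\Omega$ be the event on which all of the following hold:

1. $\big|\sum_i\|\tilde\varphi_N(R_i)\|^2-nV_N\big|\le\eta nV_N$ for all $N\le n^\beta$;
2. $\big\|\sum_i\tilde\varphi_N(R_i)\big\|^2\le(1+2\eta)nV_N$ for $n^{3/4}<N\le n^\beta$;
3. $\sum_{\text{outer}}R_i^{-3/2}\le n^{5/4}$;
4. $D\le\log n$.

Bernstein's inequality applies to items 1 and 3, and the bounds above apply to items 2 and 4. They show that $\mathbf P(\Omega^c)$ decays faster than any power of $n$. Since $\mathrm{ISE}(\hat N)\le CL^4$, we may ignore $\Omega^c$ in the risk.

The orders $N\le n^{3/4}$ are handled by the usual model selection argument, cf. [13]. Put $\Gamma_N=B_N+V_N/n$ and note that

$$n^{-2}Z(N)+\|f\|^2=B_N+\lambda n^{-2}\sum_i\|\varphi_N(R_i)\|^2-\|\xi_N\|^2-2(\xi_N,f).$$

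For a deterministic unit vector $a$ depending on $N$ and $N_*$,

$$2|(\xi_N-\xi_{N_*},f)|\le\eta B_{N\wedge N_*}+\eta^{-1}(a,\xi_{N\vee N_*})^2 .$$

Summing (4.3) over the orders therefore gives a variable $\Delta\ge0$ with $\mathbf E\Delta\le C/n$ such that, for all $N\le n^{3/4}$,

$$\|\xi_N\|^2\le(1+\eta)V_N/n+\Delta,\qquad 2|(\xi_N-\xi_{N_*},f)|\le\eta(\Gamma_N+\Gamma_{N_*})+\Delta.$$

On $\Omega\cap\{\hat N\le n^{3/4}\}$ and for large $n$, the inequality $Z(\hat N)\le Z(N_*)$ now implies

$$(1-5\eta)\Gamma_{\hat N}\le(1+3\eta)\Gamma_{N_*}+\big(V_{N_*}/n-\|\xi_{N_*}\|^2\big)_++2\Delta .$$

The middle term on the right has mean $o(\rho_n)$ by (4.1). Moreover $\mathrm{ISE}(\hat N)\le(1+\eta)\Gamma_{\hat N}+\Delta$ and $\Gamma_{N_*}\sim\rho_n$. As $\eta$ is arbitrary,

$$\mathbf E\big[\mathrm{ISE}(\hat N);\ \hat N\le n^{3/4}\big]\le(1+o(1))\rho_n. \tag{4.4}$$

**4.3. Large orders.** From now on $\eta$ is fixed. Let $n^{3/4}<N\le L$.

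If $r$ is inner and $r'$ is outer, then $|G_N(r,r')|\le CN^3n^{-3/8}r'^{-3/2}$. For $r'\ge2r$ this follows from (3.2) and $w_N(r)\le N$. For $r'<2r$ it follows from (3.2) because both radii are of order $n^{-3/4}$. Under item 3 we thus have

$$\sum_{\text{outer}}|G_N(r,R_i)|\le CN^3n^{7/8}\qquad\text{for every }r<n^{-3/4}. \tag{4.5}$$

Items 1 and 2 give $Z_{\text{outer}}(N)\ge nV_N/2$. Hence, on $\Omega$,

$$Z(N)\ge cnN^3+Z_{\text{inner}}(N). \tag{4.6}$$

Say that two inner points are *linked* if their distance is at most $C_1D^2/N$. Let $I$ be the set of inner points that have a link. If the constant $C_1$ is large enough, (3.2) and (3.4) show that every inner $R_l$ outside $I$ satisfies

$$\sum_{\text{inner }i\ne l}|G_N(R_i,R_l)|\le \tfrac14G_N(R_l,R_l).$$

Suppose that $\Omega$ occurs and $\hat N=N$. Since $\lambda-1\ge\frac34$ for large $n$, (4.6) gives

$$cnN^3+\tfrac14\sum_{\text{inner }l\notin I}G_N(R_l,R_l)\le-Z_I(N). \tag{4.7}$$

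So $I$ is not empty. Let $r$ be its smallest radius. The right side of (4.7) is at most $CD^2N^3w_N(r)$. Using item 2 for the outer points, we conclude that

$$w_N(r)\ge cn/D^2,\qquad \mathrm{ISE}(N)\le CD^3N^3w_N(r)/n^2. \tag{4.8}$$

We now bound the contribution to the risk from $H/2<\hat N\le H$, where $H=L,L/2,L/4,\dots$. In this block $w_H/2\le w_N\le w_H$. Put $\ell=3$ when treating $D\le3$, and $\ell=\log n$ when treating $D\ge4$.

*One link.* Here $I$ consists of two radii $r\le r'$, and

$$Z_I(N)=\|\varphi_N(r)-\varphi_N(r')\|^2-\frac{2}{n+1}\big(\|\varphi_N(r)\|^2+\|\varphi_N(r')\|^2\big). \tag{4.9}$$

Now (4.7) forces $w_N(r)\ge cn^2$, so that $r\le C/n^2$. It also gives the hypothesis of (3.6) with $\varepsilon=C/\sqrt n$. Since $g$ is bounded, a given observation qualifies as $r'$ with probability at most $C/(\sqrt n\,Hw_H(r))$.

There are fewer than $n^2$ ordered pairs. The contribution of the configurations with $r\le\gamma/n^2$ is therefore at most

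$$C\ell^3n^2\int_0^{\gamma/n^2}\frac{H^3w_H(r)}{n^2}\cdot\frac{r\,dr}{\sqrt n\,Hw_H(r)}\le C\ell^3\gamma^2\frac{H^2}{n^{9/2}}, \tag{4.10}$$

and $\gamma=C$ covers all configurations. If $D\ge3$, the presence of a further inner point supplies an additional factor $Cn^{-1/2}$.

*Two or more links.* By (4.8), both $r$ and $1/H$ are at most $C\ell^2/n$. A given observation is within linking distance of $r$ with probability at most $C\ell^4/(Hw_H(r))$. Computed as in (4.10), the point $r$ and one partner account for a factor $C\ell^CH^2/n^2$. There are two possibilities for a second link.

- It meets this pair. Then a third point lies within $C\ell^2/H$ of $r$, in a region where $q\le C\ell^4/n$. This supplies a factor $C\ell^C/H$. If $D\ge4$, a fourth inner point supplies another factor $Cn^{-1/2}$.
- It is disjoint from this pair, which requires $D\geq4$. It then supplies a factor $Cn^2\cdot n^{-3/2}\cdot n^{-3/4}\ell^2/H=C\ell^2n^{-1/4}/H$.

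Thus the contribution of the block is at most

$$CH/n^2\quad\text{for }D=3,\qquad\qquad C(\log n)^Cn^{-1/4}H/n^2\quad\text{for }D\ge4. \tag{4.11}$$

Within $\Omega\cap\{\hat N>n^{3/4}\}$, let $E_2$ be the contribution to the risk from $D=2$. Let $E_3$ be the contribution from $D=3$ with at least two links. Summing over the blocks gives $E_2=O(L^2n^{-9/2})$ and $E_3=O(L/n^2)$. All other configurations with $\hat N>n^{3/4}$ contribute $o(L/n^2+L^2n^{-9/2})$.

**4.4. Triples.** Suppose that $L/n\to\infty$, and put $\Lambda=\pi^2mnL^3/8$. Condition on $R_1,R_2,R_3$ being the inner points, with

$$R_1=\frac{x}{nm},\qquad R_2=R_1+\frac{s_1}{\pi L},\qquad R_3=R_1+\frac{s_2}{\pi L},$$

where $x>0$ and $s=(s_1,s_2)$ are fixed. The law of the other points is within $O(n^{-1/2})$, in total variation, of the law of an unconditioned sample. Hence (4.1) applies to them, and (4.5) holds with probability tending to one.

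Let $\Psi(s)=|1+e^{is_1}+e^{is_2}|^2$ and $N=\lfloor\tau L\rfloor$. By (3.3), (3.7), (4.1) and (4.5),

$$\frac1\Lambda\sum_i\|\varphi_N(R_i)\|^2\to\int_0^\tau u^2\Big(1+\frac3x\Big)du,\qquad \frac1\Lambda\Big\|\sum_i\varphi_N(R_i)\Big\|^2\to\int_0^\tau u^2\Big(1+\frac{\Psi(us)}x\Big)du$$

in probability. Both left sides are nondecreasing in $\tau$, so the convergence is uniform on $[0,1]$. Therefore $xZ(N)/\Lambda$ converges uniformly to

$$F(\tau)=\int_0^\tau u^2\big(x+6-\Psi(us)\big)\,du .$$

Let $\tau(x,s)$ be the smallest minimizer of $F$ on $[0,1]$. The minimum value is concave in $x$. Wherever it is differentiable, its derivative equals $\tau^3/3$ for every minimizer $\tau$. So the minimizer is unique for almost every $(x,s)$. At such points $\hat N/L\to\tau(x,s)$ and, since $\Lambda/n^2\to\infty$,

$$\frac{n^2}{\Lambda}\mathrm{ISE}(\hat N)\to\int_0^{\tau(x,s)}u^2\Big(1+\frac{\Psi(us)}x\Big)du\qquad\text{in probability}.$$

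Summed over the choice of the triple, the density of the configuration $(x,s)$ is asymptotic to

$$\frac{n^3}6\Big(\frac{2g(0)x}{nm}\Big)^3\frac1{nm\,\pi^2L^2}.$$

Multiplied by $\Lambda/n^2$, this equals $\theta^3x^3L/(6n^2)$. We are led to the constant

$$\kappa=\frac16\int_0^3x^2\int_{\mathbb R^2}\int_0^{\tau(x,s)}u^2\big(x+\Psi(us)\big)\,du\,ds\,dx. \tag{4.12}$$

Since $\Psi\le\Psi(0)=9$, we have $\tau(x,s)>0$ exactly when $x<3$. This explains the range of $x$ and shows that $\kappa>0$. At least two of the frequencies $s_1,s_2,s_1-s_2$ in $\Psi$ have modulus at least $c|s|$. Hence $F(\tau)\ge\tau^3/3-C\tau^2/|s|$, so that $\tau(x,s)\le C/|s|$ and $\kappa<\infty$.

Fatou's lemma gives the first of the two bounds

$$\mathbf E[\mathrm{ISE}(\hat N);D=3]\ge(1-o(1))\kappa\theta^3\frac L{n^2},\qquad E_3\le(1+o(1))\kappa\theta^3\frac L{n^2}. \tag{4.13}$$

For the second, (4.11) shows that the part of $E_3$ with $\hat N\le\varepsilon L$ is at most $C\varepsilon L/n^2$. On the remaining part $x\le C$ and $|s|\le C/\varepsilon$ for large $n$. There (4.8) gives $\mathrm{ISE}(\hat N)\,q(R_1)q(R_2)q(R_3)\le CL^3/n^4$, so the rescaled integrand is bounded. Apply bounded convergence and let $\varepsilon\to0$.

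**4.5. Pairs.** Suppose that $L/n^2\to\infty$. Condition on the inner points being

$$R_1=\frac x{n^2m},\qquad R_2=R_1+\frac s{\pi\sqrt n\,L},\qquad x>0,\ s\ne0.$$

The cross terms between inner and outer points are $o_P(\Lambda)$, uniformly in $N\le L$. This follows from (4.5) for $N>n^{3/4}$, and they are $O(n^4)$ for smaller $N$.

The rest of $Z(N)$ consists of the two terms of $Z_{\text{outer}}$ and the two terms of (4.9), each monotone in $N$. By (3.3), (3.5) and (4.1), uniformly on $[0,1]$ in probability,

$$\frac{x}{\Lambda}Z(\lfloor\tau L\rfloor)\to(x-4)\frac{\tau^3}3+s^2\frac{\tau^5}5 .$$

The limit has the unique minimizer $\tau_2=\min(1,\sqrt{(4-x)_+}/|s|)$. The pair dominates the loss, and (3.3) gives $\mathrm{ISE}(\hat N)/L^3\to\pi^2m\tau_2^3/(6x)$ in probability.

The density of the configuration is asymptotic to

$$\frac{n^2}2\Big(\frac{2g(0)x}{n^2m}\Big)^2\frac1{n^2m\,\pi\sqrt n\,L}.$$

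The product of loss and density is thus $\frac\pi3\theta^2x\tau_2^3\,L^2n^{-9/2}$ to first order, and

$$\frac\pi3\int_0^4x\int_{\mathbb R}\tau_2^3\,ds\,dx=\pi\int_0^4x\sqrt{4-x}\,dx=\frac{128\pi}{15}.$$

We obtain

$$\mathbf E[\mathrm{ISE}(\hat N);D=2]\ge(1-o(1))\frac{128\pi\theta^2L^2}{15\,n^{9/2}},\qquad E_2\le(1+o(1))\frac{128\pi\theta^2L^2}{15\,n^{9/2}}. \tag{4.14}$$

The first bound is again Fatou's lemma. For the second, (4.10) shows that the parts with $\hat N\le\varepsilon L$ or $r\le\varepsilon/n^2$ are at most $C\varepsilon^2L^2n^{-9/2}$. On the remaining part $x\le C$ and, by (3.6), $|s|\le C/\varepsilon$. There $\mathrm{ISE}(\hat N)\,q(R_1)q(R_2)\le CL^3/n^4$, and bounded convergence applies.

It remains to add the pieces. By passing to subsequences, we may assume that each of $L/n$ and $L/n^2$ either is bounded or tends to infinity. If $L/n$ is bounded, then $L/n^2=o(\rho_n)$ and the triples are negligible. If $L/n^2$ is bounded, then $L^2n^{-9/2}=o(L/n^2)$ and the pairs are negligible.

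The upper bound now follows from (4.4), Section 4.3, (4.13) and (4.14). For the lower bound we use the disjoint events $D=0$, $D=3$ and $D=2$. The first has probability tending to one, and contributes at least $(1-o(1))\rho_n$ by (4.2). This proves our main result.

**Proposition 4.1.** *Let $f$ satisfy* (A), *and let $L\to\infty$ with $L\le n^\beta$ for some fixed $\beta$. Then, with $\theta$ as in* (1.1) *and $\kappa\in(0,\infty)$ as in* (4.12),

$$\mathbf E\|\hat f_{\hat N_L}-f\|^2=(1+o(1))\Big[\rho_n+\kappa\theta^3\frac L{n^2}+\frac{128\pi}{15}\theta^2\frac{L^2}{n^{9/2}}\Big],\qquad n\to\infty.$$

*Remark 4.1.* By (4.9), a pair can make the criterion negative only because $2n/(n+1)$ is slightly smaller than $2$. This small difference nevertheless governs the risk once $L/n^{5/2}\to\infty$.

## 5. Choice of the search range

We call a range *efficient* at $f$ if the MISE of the selected estimator is asymptotic to $\rho_n$.

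**5.1. Bessel functions.** Under the assumptions of Proposition 4.1, efficiency is equivalent to $L=o(n^2\rho_n)$. Since $n\rho_n\to\infty$, this always holds when $L=O(n)$.

Conversely, suppose that $L/n$ is unbounded, and choose $n_k\uparrow\infty$ with $L_{n_k}\ge k^4n_k$. We have $f_1(x)\ge cx$ and $|f_j(x)|\le c_jz_jx/2$. Let $\varepsilon_j>0$ decrease fast enough. Then a multiple of $f_1+\sum_{j\ge2}\varepsilon_jf_j$ is a density which satisfies (A) and has $B_k\le1/n_k$ for all $k$. For this density $n_k\rho_{n_k}\le Ck^3$, so efficiency fails.

The behaviour in probability is different. Take $L=n^6$ in (4.6). With probability tending to one there are no inner points, and $Z(N)>0$ for $n^{3/4}<N\le n^6$. Also with probability tending to one, the radii are at least $n^{-3}$ apart and the smallest is below $\frac12$. Then (3.2) and (3.4) give $Z(N)>0$ for all $N>n^6$. Hence $\mathbf P(\hat N_\infty=\hat N_n)\to1$.

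For $L=n$ and large $n$, the number $\rho_n$ is the minimal MISE over all orders. The ratio $\mathrm{ISE}(\hat N_n)/\rho_n$ is at least $1-o_P(1)$, and its mean tends to one. So it tends to one in probability. We summarize these conclusions.

**Proposition 5.1.** *Consider densities satisfying* (A) *and ranges $L\to\infty$ of at most polynomial growth.*

(i) *The range is efficient at $f$ if and only if $L=o(n^2\rho_n)$. It is efficient at every such $f$ if and only if $L=O(n)$.*

(ii) *The MISE of $\hat f_{\hat N_L}$ tends to zero if and only if $L=o(n^2)$.*

(iii) *For the unrestricted search, $\mathrm{ISE}(\hat N_\infty)/\min_N\mathbf E\,\mathrm{ISE}(N)\to1$ in probability.*

*Remark 5.1.* The bimodal example of [2] is $f(x)=180[x^7(1-x)^2+x^2(1-x)^7]$. For a polynomial $u$ with $u(0)=0$, integration by parts gives

$$(u,f_j)=\mu_j^2\big[u'(1)f_j(1)-(xu'',f_j)\big].$$

Here $|f_j(1)|=1$, $f'(1)=0$ and $f''(1)+f'''(1)=7920$. Two applications of the identity give $|(f,f_j)|\sim7920\,\mu_j^4$. Thus $\rho_n\asymp n^{-7/10}$ for $L\ge n^{1/3}$. Such a range of polynomial growth is efficient exactly when $L=o(n^{13/10})$.

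**5.2. Sine functions.** The second SVD of [2] estimates $h(x)=f(x)/x$ in $L^2(0,1)$. The definitions of Section 2 carry over, with $Y_i$ in place of $R_i$, with the basis $\sqrt2\sin(\pi(j-\frac12)x)$, and with

$$e_j(y)=\sqrt2\,\pi(j-\tfrac12)\cos(\pi(j-\tfrac12)y).$$

Assume that $h\in L^2(0,1)$, so that $g$ is bounded, and that the expansion of $h$ does not terminate. Then (2.3) holds and $V_N\sim\pi^2N^3/3$. As in Section 3.1, for large $N$,

$$|G_N(y,y')|\le\frac{CN^3}{1+N|y-y'|},\qquad G_N(y,y)\ge cN^3\quad\text{for }y\le1-C_0/N.$$

No truncation is needed now. Sections 4.1 and 4.2 therefore apply to all orders $N\le n^{20}$. They give the lower bound (4.2) over all orders, and $\mathbf E[\mathrm{ISE}(\hat N_\infty);\hat N_\infty\le n^{20}]\le(1+o(1))\rho_n$.

Let $N>n^{20}$ and $Z(N)<0$. We claim that at least $cn$ pairs of observations are within distance $n^2/N$. This is clear if half of the observations exceed $1-C_0/N$. Otherwise the diagonal terms of $Z(N)$ sum to at least $cnN^3$. The pairs at a greater distance contribute $O(N^3)$ in total, and each close pair contributes $O(N^3)$. This proves the claim.

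For large $n$ the graph of close pairs therefore contains a forest with four edges. For $H\geq 2n^{20}$ it follows that

$$\mathbf P(H/2<\hat N_\infty\le H)\le n^8(Cn^2/H)^4 .$$

The loss in this block is at most $CH^3$. So all orders above $n^{20}$ together contribute $O(n^{-4})$ to the risk, and we have proved the following.

**Proposition 5.2.** *Let $h=f/x$ belong to $L^2(0,1)$ and have a non-terminating sine expansion. Let $\hat h_N$ be the sine estimator, and let $\hat N_\infty$ minimize its criterion over all orders. Then, in the norm of $L^2(0,1)$,*

$$\mathbf E\|\hat h_{\hat N_\infty}-h\|^2\sim\min_N\mathbf E\|\hat h_N-h\|^2 .$$

## 6. Finite sample properties

We return to the Bessel expansion, fix $n\ge2$, and allow any $\lambda\in(1,n)$ in (2.2). Constants may now depend on $n$, $\lambda$ and $f$. By (3.3), $Z(N)/N^3$ has a positive limit almost surely, so $\hat N_\infty$ exists.

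*Lower bound.* Let $f\in\mathcal F$ be any density, and put $k=\lfloor\lambda\rfloor$. As $g$ is a nonincreasing density, $q(r)\ge cr$ on some interval $(0,a]$ with $a<\frac12$. For small $\varepsilon$ and $\delta$, consider the event

$$R_1\in[\varepsilon,2\varepsilon],\qquad R_2,\dots,R_{k+1}\in[R_1,R_1+\delta],\qquad R_{k+2},\dots,R_n\in[a/2,a].$$

Take $N=\lfloor\sqrt\varepsilon/\delta\rfloor$. Use (3.3) for the kernel among the first $k+1$ points, and (3.2) for all other entries. Uniformly on the event, as $\delta\to0$,

$$Z(N)=\frac{\pi^2N^3}{24R_1}\big[(k+1)(\lambda-k-1)+O(\sqrt\varepsilon)+o(1)\big].$$

Since $\lambda<k+1$, we can fix $\varepsilon$ so that $Z(N)\le-c\delta^{-3}$ for small $\delta$. Then

$$n^2\|\hat f_{\hat N_\infty}\|^2\ge-Z(\hat N_\infty)\ge c\delta^{-3}.$$

The event has probability at least $c\delta^k$. Hence $\mathbf P(\mathrm{ISE}(\hat N_\infty)>t)\ge ct^{-k/3}$ for large $t$.

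*Upper bound.* Assume also that $\mathbf EX^{-1}<\infty$, and now put $k=\lceil\lambda\rceil-1$. Suppose that $\mathrm{ISE}(\hat N_\infty)>t$ with $t$ large, so that $N=\hat N_\infty$ is large. Link two radii if their distance is at most $C_2/N$, where $C_2\ge C_0$. Call a connected component *large* if it has more than $k$ points. Let $W$ be the weight of the smallest radius.

We claim that some point in a large component has weight at least $cW$. This is clear if the smallest radius lies in a large component, which it does when it exceeds $1-C_0/N$. Otherwise note that, by the Cauchy–Schwarz inequality, every component $I$ satisfies

$$Z_I(N)\ge(\lambda-|I|)\sum_{i\in I}G_N(R_i,R_i).$$

With (3.2) and (3.4) this gives

$$0>Z(N)\ge c(\lambda-k)N^3W-n\sum_{\text{large}}G_N(R_i,R_i)-Cn^2N^3W/C_2 ,$$

where the sum is over the points of the large components. The claim follows by taking $C_2$ large.

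Let $r$ be the radius of such a point. Then $t\le CN^3w_N(r)$, so that $N\ge N(r):=c\max(t^{1/4},(tr)^{1/3})$. At least $k$ other radii lie within $nC_2/N(r)$ of $r$. A given observation does so with probability at most

$$C\big(r+1/N(r)\big)/N(r)\le Ct^{-1/3}.$$

A union bound over the choice of the $k+1$ observations completes the proof of the next statement.

**Proposition 6.1.** *Let $n\ge2$ and $1<\lambda<n$. For every density $f\in\mathcal F$ and all large $t$,*

$$\mathbf P\big(\|\hat f_{\hat N_\infty}-f\|^2>t\big)\ge c\,t^{-\lfloor\lambda\rfloor/3}.$$

*If $\mathbf EX^{-1}<\infty$, the same probability is at most $C\,t^{-(\lceil\lambda\rceil-1)/3}$, and the two exponents agree unless $\lambda$ is an integer. In particular, the criterion of* [2] *gives an infinite MISE for every $f\in\mathcal F$ and every $n\ge2$. When $\mathbf EX^{-1}<\infty$, the tail of its loss is of exact order $t^{-1/3}$.*

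*Remark 6.1.* The MISE is thus infinite for $\lambda<4$. It is finite for $\lambda>4$ when $\mathbf EX^{-1}<\infty$. Leave-$p$-out cross-validation corresponds to $\lambda=(2n-p)/(n-p+1)$, cf. [9]. For that method the dividing line is $p=(2n+4)/3$, so a finite MISE requires leaving out more than two thirds of the sample.

## 7. Final Remarks

Under (A), minimizing the criterion over $N\le n$ is asymptotically as good as knowing the best order. No polynomial range of larger order has this property for all densities. By Section 5.1, the samples responsible for the failure have vanishing probability, so a simulation study is unlikely to reveal them.

We have not settled the boundary case $\lambda=4$ of Remark 6.1, or the validity of (1.1) for ranges that grow faster than every power of $n$. Our results concern the minimum over the whole range. They do not cover the local minima used in the simulations of [2].

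It would also be of interest to treat densities with $\mathbf EX^{-1}=\infty$. Observations near the origin are then more frequent, and we expect the critical range to depend on the behaviour of $f$ at zero.
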